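\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gst}{\ge_{\mathrm{st}}}

\title{On Negative Association in Tournaments with Second Chances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scores of equally strong players in a knockout tournament are negatively associated. We ask which formats keep this property when a defeated player may play on. For equally strong players in any fixed bracket, we prove that the finishing places are negatively associated if the winner of the last meeting between two players can never finish behind the loser. This head-to-head condition is sharp in two settings. In a double-elimination tournament of $2^\ell$ equally strong players, the finishing places are always negatively orthant dependent, but they are negatively associated if and only if the losers' bracket has no cross-over. Thus the usual device for postponing rematches always destroys negative association. In a ladder tournament of equally strong players, negative association holds for every choice of cancelled matches if and only if the ladder agrees with the latest head-to-head results at all times. We also obtain negative association of the positions of the labelled particles in the interchange process on a finite path.
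\end{abstract}

\section{Introduction}

\subsection{Brackets}\label{sec:model}
In a knockout tournament one defeat ends a player's participation. In double-elimination tournaments, ladders and many playoff systems, the loser plays on and may end up ahead of the winner. We study how such second chances affect the dependence among the final scores, using the following model.

A \emph{bracket} has $n$ players and $n$ positions, and player $i$ starts in position $i$. There is a fixed schedule of $K$ matches. Match $k$ is played by the current occupants of two given positions $\alpha_k\ne\beta_k$. The winner takes $\alpha_k$ and the loser takes $\beta_k$. The player who holds $\alpha_k$ before the match is its \emph{host}, and wins with probability $\theta_k$, independently of the past. The match is \emph{fair} if $\theta_k=1/2$. The players are thus equally strong, although a position may carry an advantage. An \emph{outcome} is any of the $2^K$ sequences of results.

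Each position $x$ carries a prize $c(x)\in\mathbb R$. The \emph{score} $S_i$ of player $i$ is the prize of that player's final position. We write $\bS=(S_1,\ldots,S_n)$ and $\bS_A=(S_i,\ i\in A)$. Every scheme that specifies in advance where the winner and the loser of each match go has this form, an eliminated player being one whose position is not used again.

\begin{definition}\label{def:h2h}
A bracket \emph{respects head-to-head results} if in every outcome, and for every two players who have met, the score of the winner of their last meeting is at least that of the loser.
\end{definition}

\subsection{Three notions of negative dependence}
Monotonicity is always meant in the weak sense, and $\gst$ denotes the usual stochastic order.

\begin{definition}[\cite{JP}]
The vector $\bS$ is \emph{negatively associated} (NA) if $\Cov(f(\bS_A),g(\bS_B))\le0$ for all disjoint sets $A,B$ and all increasing functions $f,g$. It is \emph{negatively orthant dependent} (NOD) if, for all $s_1,\ldots,s_n$,
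\[
\PP(S_i\le s_i\ \forall i)\le\prod_i\PP(S_i\le s_i)
\quad\text{and}\quad
\PP(S_i> s_i\ \forall i)\le\prod_i\PP(S_i> s_i).
\]
\end{definition}

\begin{definition}[\cite{Hu}]
Let $\bS^\perp$ have independent coordinates and the same marginals as $\bS$. The vector $\bS$ is \emph{negatively supermodular dependent} (NSMD) if $\E\psi(\bS)\le\E\psi(\bS^\perp)$ for every $\psi$ that is supermodular, that is, satisfies $\psi(\mathbf x\vee\mathbf y)+\psi(\mathbf x\wedge\mathbf y)\ge\psi(\mathbf x)+\psi(\mathbf y)$ for all $\mathbf x,\mathbf y$.
\end{definition}

NA implies NSMD \cite{CV}, and NSMD implies NOD because indicators of upper and lower orthants are supermodular. All our counterexamples to NA take the same form. We find increasing events $D$ and $G$, depending on the scores of disjoint sets of players, such that
\begin{equation}\label{eq:force}
D\subseteq G,\qquad \PP(D)>0,\qquad \PP(G)<1 .
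\end{equation}
Then $\Cov(\one_D,\one_G)=\PP(D)(1-\PP(G))>0$.

\subsection{Motivation and earlier work}
Malinovsky and Rinott \cite{MR} proved NA for round-robin tournaments, and for knockout tournaments of equally strong players with a random draw. They proposed the knockout with a fixed draw as a natural example of scores that are NOD but not NA. Su, Zou and Hu \cite{SZH} noticed that the test functions in that example are not increasing, and proved that these scores are in fact NA \cite[Theorem 3.9]{SZH}. One is led to ask which feature of a format is responsible for NA, and whether some format in actual use does separate NOD from NA.

Theorem \ref{th:h2h} shows that a bracket with fair matches is NA whenever it respects head-to-head results. The knockout is a special case. Theorems \ref{th:ladder} and \ref{th:DE} give converses for ladders and for double elimination. In particular, the standard double-elimination tournament is an example of the kind sought in \cite{MR}.

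A bracket is a product of independent random transpositions, so the question is also related to the symmetric exclusion process. Borcea, Br\"and\'en and Liggett \cite{BBL} proved that exchanging two coordinates of a random $0$--$1$ vector with a given probability preserves the strong Rayleigh property, and that this property implies NA. Now $\bS$ is obtained from $(c(1),\ldots,c(n))$ by such exchanges, made in the order $k=K,\ldots,1$. Hence \emph{every} bracket with only two prize values is NA. With more prize values their theorem does not apply, and we shall see that the answer then depends on the format.

\subsection{Ladder tournaments}
In a \emph{ladder} the positions are rungs, $c(x)=x$, and $\alpha_k>\beta_k$ for all $k$. A player challenges someone on a higher rung, and the two exchange rungs if the challenger wins. Section \ref{sec:ladder} characterizes the schedules that are NA no matter which matches are cancelled. They include all schedules in which only neighbouring rungs meet.

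\subsection{Double-elimination tournaments}\label{sec:DEmodel}
Let $n=2^\ell$ with $\ell\ge2$. The \emph{upper bracket} is a knockout with a fixed draw. A player who loses there drops to the \emph{lower} (or losers') \emph{bracket}, where the next defeat is final; see, e.g., \cite{Fried}.

Let $V_k$ be the set of the $2^{\ell-k}$ upper matches of round $k$. The winner of $v\in V_k$ is denoted by $W_v$. If $k<\ell$, this player goes on to a match $p(v)\in V_{k+1}$, so $p$ maps $V_k$ two-to-one onto $V_{k+1}$. The lower bracket is specified by a second map $q$, also two-to-one from each $V_k$ onto $V_{k+1}$. For $v\in V_1$ let $L_v$ be the loser of $v$. To each $u\in V_k$ with $k\ge2$ we attach two lower matches.
\begin{itemize}
\item The match $u^-$ is played by the two players $L_v$ with $q(v)=u$. Its loser is eliminated with score $2k-4$.
\item The match $u^+$ is played by the winner of $u^-$ and the loser of $u$. Its loser is eliminated with score $2k-3$, and its winner is denoted by $L_u$.
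\end{itemize}
All these matches are fair. Finally, with $V_\ell=\{r\}$, the players $W_r$ and $L_r$ meet in the \emph{grand final}, whose winner scores $2\ell-1$ and whose loser scores $2\ell-2$. We let $W_r$ win it with any probability $\theta\in[1/2,1]$. The common rule that $L_r$ must win two games corresponds to $\theta=3/4$, with the whole final counted as one match. Note that the score records the finishing place. Unlike in a knockout, this is not equivalent to the number of wins.

The tournament is \emph{uncrossed} if $q=p$, and \emph{crossed} otherwise. In the uncrossed tournament a player who drops always faces someone from the same part of the draw, possibly an opponent beaten just before. For $n\ge8$, organizers commonly cross the bracket to postpone such rematches. We prove in Section \ref{sec:DE} that $\bS$ is NSMD for every $q$, and is NA only for $q=p$.

\section{Negative association and head-to-head results}

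Let $\xi_k=1$ if the host loses match $k$, so that the two players exchange positions, and let $\xi_k=0$ otherwise. The $\xi_k$ are independent. Write $H_k=(\xi_1,\ldots,\xi_k)$. A player's score is a function of $\xi_{k+1},\ldots,\xi_K$ and of that player's own position after match $k$.

Let $f=f(\bS_A)$. For a history $H_{k-1}$ after which match $k$ is between some $i\in A$ and a player outside $A$, put
\[
\Delta_kf=\E[f\mid H_{k-1},\ i\text{ wins match }k]-\E[f\mid H_{k-1},\ i\text{ loses match }k].
\]
Both terms are averages over $\xi_{k+1},\ldots,\xi_K$, so they are defined even when the conditioning event has probability zero. If $f$ is the utility of a coalition $A$, then $\Delta_kf<0$ means that the coalition gains by throwing the match. The following lemma shows that NA can fail only if some coalition has such an incentive.

\begin{lemma}\label{le:cov}
Let $A,B$ be disjoint, $f=f(\bS_A)$ and $g=g(\bS_B)$. Let $M_k$ be the event that match $k$ is between a member of $A$ and a member of $B$. Then
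\[
\Cov(f,g)=-\sum_{k=1}^K\theta_k(1-\theta_k)\,\E\bigl[\one_{M_k}\,\Delta_kf\,\Delta_kg\bigr].
\]
\end{lemma}

\begin{proof}
Set $f_k=\E[f\mid H_k]$ and $g_k=\E[g\mid H_k]$. By orthogonality of martingale differences,
\[
\Cov(f,g)=\sum_{k=1}^K\E[(f_k-f_{k-1})(g_k-g_{k-1})].
\]
The variable $f_k$ depends only on the positions of the members of $A$ after match $k$. Hence $f_k=f_{k-1}$ if no member of $A$ plays in that match, and likewise for $g$ and $B$. The $k$th product therefore vanishes outside $M_k$. On $M_k$, let $I$ indicate that the member of $A$ wins, and let $Z=I-\E[I\mid H_{k-1}]$. Then $f_k-f_{k-1}=Z\Delta_kf$ and $g_k-g_{k-1}=-Z\Delta_kg$, while $\E[Z^2\mid H_{k-1}]=\theta_k(1-\theta_k)$.
\end{proof}

To find the sign of $\Delta_kf$ we follow the two players until they meet again, in the spirit of the path-switching argument of Karlin and McGregor \cite{KM}.

\begin{theorem}\label{th:h2h}
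Suppose that a bracket satisfies the following two conditions.
\begin{itemize}
\item[\rm(i)] It respects head-to-head results.
\item[\rm(ii)] Whenever two players meet again, the winner of their previous meeting has probability at least $1/2$ of winning.
\end{itemize}
Then $\bS$ is NA. In particular, {\rm(i)} alone suffices when all matches are fair.
\end{theorem}

\begin{proof}
By Lemma \ref{le:cov} it is enough to show that $\Delta_kf\ge0$ for every increasing $f=f(\bS_A)$ and every history for which $\Delta_kf$ is defined. We use downward induction on $k$.

Fix a history after which match $k$ is between $i\in A$ and $j\notin A$. Run two copies of the tournament, in which $i$ respectively wins and loses match $k$, using the same $\xi_{k+1},\ldots,\xi_K$. From match $k$ on, the positions in the two copies differ only by an exchange of the names $i$ and $j$. Let $\tau>k$ be the next match between $i$ and $j$, with $\tau=\infty$ if there is none. It is the same in both copies. The quantity $\Delta_kf$ is the expected difference between the two values of $f$, and we split this expectation according to $\tau$.

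Suppose that $\tau=\infty$, which is the only possibility when $k=K$. By (i), $S_i\ge S_j$ in the first copy. In the second copy $i$ receives the score that $j$ has in the first, and the other members of $A$ have the same scores in both. So the difference is nonnegative.

For $k<m\le K$, the event $\{\tau=m\}$ is determined by $\xi_{k+1},\ldots,\xi_{m-1}$. Condition on values of these variables for which it occurs. By (ii), $i$ wins match $m$ in the first copy with some probability $\rho\ge1/2$. In the second copy $i$ wins it with probability $1-\rho$. A win by $i$ in match $m$ leads to the same positions of all players in either copy, and so does a loss. Hence the conditional expected difference is $(2\rho-1)\Delta_mf$, with $\Delta_mf$ evaluated in the first copy. This is nonnegative by the induction hypothesis.
\end{proof}

The next corollary contains Theorem 3.9 of \cite{SZH}, which concerns the balanced tree with fair matches.

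\begin{corollary}
In a knockout tournament with a fixed draw on any binary tree, and with any host probabilities $\theta_k$, the players' numbers of wins are NA.
\end{corollary}

\begin{proof}
Give score $k$ to the loser of match $k$ and $K+1$ to the champion. Then (i) holds, and (ii) is vacuous. Each player's number of wins is an increasing function of that player's score.
\end{proof}

For NSMD it suffices that no \emph{single} player prefers to lose. Let $\mu_{k,x}$ be the distribution of the score of a player who is in position $x$ after match $k$. The following proposition adapts Liggett's comparison of symmetric exclusion with independent particles \cite[Chapter VIII, Proposition 1.7]{Lig}.

\begin{proposition}\label{pr:NSMD}
If $\mu_{k,\alpha_k}\gst\mu_{k,\beta_k}$ for every $k$, then $\bS$ is NSMD, and hence NOD.
\end{proposition}

\begin{proof}
Let $\psi$ be supermodular, and let $X_i(k)$ be the position of player $i$ after match $k$. Let $\Psi_k$ be the integral of $\psi$ with respect to $\mu_{k,X_1(k)}\otimes\cdots\otimes\mu_{k,X_n(k)}$. Then $\Psi_0=\E\psi(\bS^\perp)$ and $\Psi_K=\psi(\bS)$, so it suffices to show that $(\Psi_k)$ is a supermartingale.

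Fix $H_{k-1}$ and drop the index from $\alpha_k,\beta_k,\theta_k$. For $x,y\in\{\alpha,\beta\}$, let $J(x,y)$ be the integral defining $\Psi_k$ with factor $\mu_{k,x}$ for the host and $\mu_{k,y}$ for the opponent. We have
\[
\E[\Psi_k\mid H_{k-1}]=\theta J(\alpha,\beta)+(1-\theta)J(\beta,\alpha).
\]
Also $\mu_{k-1,\alpha}=\theta\mu_{k,\alpha}+(1-\theta)\mu_{k,\beta}$ and $\mu_{k-1,\beta}=(1-\theta)\mu_{k,\alpha}+\theta\mu_{k,\beta}$, while $\mu_{k-1,x}=\mu_{k,x}$ for all other $x$. Expanding $\Psi_{k-1}$ gives
\[
\Psi_{k-1}-\E[\Psi_k\mid H_{k-1}]
=\theta(1-\theta)\bigl[J(\alpha,\alpha)+J(\beta,\beta)-J(\alpha,\beta)-J(\beta,\alpha)\bigr].
\]
Realize $\mu_{k,\alpha}$ and $\mu_{k,\beta}$ by an ordered pair of random variables, independently for each of the two players. Supermodularity then shows that the right side is nonnegative.
\end{proof}

\section{Ladder tournaments}\label{sec:ladder}

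Call a ladder schedule \emph{orderly} if in every outcome, after every match, and for every two players who have already met, the winner of their latest meeting is on the higher rung.

\begin{theorem}\label{th:ladder}
For a ladder schedule the following are equivalent.
\begin{itemize}
\item[\rm(a)] The schedule is orderly.
\item[\rm(b)] $\bS$ is NA for all $\theta_1,\ldots,\theta_K\in[1/2,1]$.
\item[\rm(c)] $\bS$ is NA whenever any set of matches is cancelled and the remaining matches are fair.
\end{itemize}
\end{theorem}

\begin{proof}
An orderly schedule respects head-to-head results, and the host of a rematch is the winner of the previous meeting. So (a) implies (b) by Theorem \ref{th:h2h}. Setting $\theta_k=1$ has the same effect on $\bS$ as cancelling match $k$, so (b) implies (c). We now assume that (a) fails and show that (c) fails.

Regard each match as a pair of rungs. Call a subsequence $e_0,e_1,\ldots,e_m$ of the schedule a \emph{reversal} if the following holds. Two tokens start on the rungs of $e_0$. At each step $t=1,\ldots,m$, exactly one rung of $e_t$ holds a token, and this token moves to the other rung of $e_t$. At the end, the order of the tokens is opposite to their initial order.

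A reversal exists. Indeed, take an outcome and a time at which two players violate (a). Let $e_0$ be their latest meeting, and list the subsequent matches, up to that time, in which one of them changes rung. Choose a reversal with $m$ minimal. Its tokens change order only at step $m$.

\emph{No rung is visited by both tokens.} Otherwise there are a rung $x$ and steps $1\le i<j\le m$ such that one token, $T$, leaves $x$ at step $i$, the other arrives at $x$ at step $j$, and $x$ is empty in between. Let $\sigma$ consist of $e_i$ followed by the moves of $T$ strictly between steps $i$ and $j$. If we start two tokens on $e_i$ and run $\sigma$, one stays at $x$ and the other follows $T$. They finish on the rungs that the original tokens hold after step $j$. If $j<m$, extend $\sigma$ by $e_{j+1},\ldots,e_m$. If $j=m$, extend it by $e_m$, which now undoes the last step. In both cases the added matches change the order of the tokens. So either $\sigma$ or its extension is a reversal. Both are subsequences of $e_1,\ldots,e_m$, which contradicts minimality.

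Consequently we may delete a closed loop from the route of one token, or stop that token early, without affecting the other. By minimality there are no loops. Thus the token that starts higher visits $x_0,\ldots,x_a$, the other visits $y_0,\ldots,y_b$, all these rungs are distinct, and $a+b=m\ge1$. We have $x_a<y_b$. Stopping early cannot give a reversal, so $x_i>y_j$ whenever $(i,j)\ne(a,b)$. In particular,
\begin{equation}\label{eq:order}
y_j<x_a<y_b<x_i\qquad(0\le i<a,\ \ 0\le j<b).
\end{equation}

Cancel all matches except $e_0,\ldots,e_m$, and recall that players are named by their initial rungs. After $e_0$, the rungs $x_0,\ldots,x_a$ are always occupied by the winner of $e_0$ and the players $x_1,\ldots,x_a$.

If $b\ge1$, take
\[
D=\{S_{x_i}\ge y_b\text{ for }0\le i\le a\},\qquad G=\{S_{y_0}\ge x_a\}.
\]
On $D$ none of the players $x_0,\ldots,x_a$ ends on rung $x_a$. So player $y_0$ does, and $G$ occurs. If every match results in an exchange, player $x_0$ ends on $y_b$ and player $x_i$ ends on $x_{i-1}$ for $i\ge1$, so $D$ occurs by \eqref{eq:order}. If there is no exchange, then $S_{y_0}=y_0<x_a$ and $G$ fails.

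If $b=0$, take $D=\{S_{x_0}\ge x_0\}$ and $G=\{S_{y_0}\ge y_0\}$. The loser of $e_0$ ends on $y_0<x_0$. On $D$ this must be player $y_0$, so $G$ occurs. If there is no exchange, $D$ occurs. If every match results in an exchange, then $S_{y_0}=x_a<y_0$ and $G$ fails.

In both cases \eqref{eq:force} holds, so $\bS$ is not NA.
\end{proof}

The quantifier in (b) is needed. On three rungs, the schedule $\{2,3\},\{1,3\},\{1,2\}$ is not orderly. Yet for $(\theta_1,\theta_2,\theta_3)=(1/2,2/3,1/2)$ it produces a uniform permutation, which is NA \cite[Theorem 2.11]{JP}.

\begin{corollary}\label{co:path}
A ladder in which only neighbouring rungs meet is NA for all $\theta_k\in[1/2,1]$. Likewise, in the interchange process on $\{1,\ldots,n\}$ in which particle $i$ starts at $i$ and the occupants of $x$ and $x+1$ are exchanged at rate $\gamma_x\ge0$, the positions of the $n$ particles at any fixed time $t$ are NA.
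\end{corollary}

\begin{proof}
A match between neighbouring rungs can change the relative order only of its two participants, so the schedule is orderly. For the second claim, repeat the schedule $\{1,2\},\ldots,\{n-1,n\}$ $N$ times, with host probability $1-\gamma_xt/N$ for the pair $\{x,x+1\}$. For large $N$ this ladder is NA. By the Lie product formula its distribution converges to that of the interchange process at time $t$, and NA passes to the limit.
\end{proof}

For this process, \cite{BBL} gives NA of the indicators that the particles lie in a given set, whereas Corollary \ref{co:path} concerns the positions themselves. The inequality $\Delta_kf\ge0$ is related here to the preservation of increasing densities by the adjacent transposition shuffle, which Lacoin \cite{Lac} used, following Peres and Winkler \cite{PW}.

\section{Double-elimination tournaments}\label{sec:DE}

For double elimination the head-to-head condition is necessary even when no match is cancelled.

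\begin{theorem}\label{th:DE}
Consider the double-elimination tournament of Section \ref{sec:DEmodel}, with $2^\ell\ge4$ equally strong players, any lower bracket $q$, and any $\theta\in[1/2,1]$. The vector $\bS$ is NSMD, and hence NOD. Moreover, the following are equivalent.
\begin{itemize}
\item[\rm(a)] The tournament is uncrossed.
\item[\rm(b)] The tournament respects head-to-head results.
\item[\rm(c)] $\bS$ is NA.
\end{itemize}
\end{theorem}

The only match that may be unfair is the grand final, whose host is undefeated. So condition (ii) of Theorem \ref{th:h2h} holds, and (b) implies (c). The remaining assertions are Propositions \ref{pr:DE1}--\ref{pr:DE3}. We shall use the following bounds, which are immediate from the definition of the scores:
\begin{equation}\label{eq:bounds}
S_{L_v}\ge2k-2\quad(v\in V_k),\qquad S_{W_v}\ge2k-1\quad(v\in V_k,\ k<\ell).
\end{equation}

\subsection{Arbitrary lower brackets}

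\begin{proposition}\label{pr:DE1}
For every $q$, the vector $\bS$ is NSMD.
\end{proposition}

\begin{proof}
We verify the condition of Proposition \ref{pr:NSMD}. It holds for the lower matches and the grand final, whose winners are sure to finish ahead of their losers.

For $v\in V_k$, let $\omega_k$, $\lambda_k$ and $\nu_k$ be the score distributions of $W_v$, of $L_v$ and of the loser of $v$. We need $\omega_k\gst\nu_k$. Writing $\delta_s$ for the point mass at $s$, we have $\nu_1=\lambda_1$, $\nu_k=\frac12\delta_{2k-3}+\frac12\lambda_k$ for $k\ge2$, and
\[
\lambda_k=\tfrac12\delta_{2k-2}+\tfrac12\nu_{k+1},\qquad
\omega_k=\tfrac12\nu_{k+1}+\tfrac12\omega_{k+1}\qquad(k<\ell).
\]
These recursions also show that the three distributions do not depend on $v$ or $q$. By \eqref{eq:bounds}, $\lambda_k\gst\nu_k$ for all $k$, and $\nu_{k+1}\gst\lambda_k$ for $k<\ell$. Since $\theta\ge1/2$, we have $\omega_\ell\gst\lambda_\ell\gst\nu_\ell$. If $\omega_{k+1}\gst\nu_{k+1}$, then $\omega_k\gst\nu_{k+1}\gst\lambda_k\gst\nu_k$, and downward induction completes the proof.
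\end{proof}

\subsection{The uncrossed tournament}

\begin{proposition}\label{pr:DE2}
If $q=p$, the tournament respects head-to-head results.
\end{proposition}

\begin{proof}
Suppose that $i$ beats $j$ in their last meeting and that $S_i<S_j$. This meeting must be an upper match $v$, so $i=W_v$. If $v\in V_1$ then $j=L_v$ by definition. Otherwise $j$ plays in $v^+$, and must win it in order to finish ahead of $i$, so again $j=L_v$.

Now suppose that $(i,j)=(W_x,L_x)$ for some $x\in V_k$ with $k<\ell$, and that they do not meet afterwards. Let $u=p(x)=q(x)$. By \eqref{eq:bounds}, $S_j>S_i\ge2k-1$. The losers of $u^-$ and $u^+$ score $2k-2$ and $2k-1$, so $j$ wins both matches. Since $j$ faces the loser of $u$ in $u^+$, player $i$ must win $u$. Thus $(i,j)=(W_u,L_u)$. By induction $i$ and $j$ meet in the grand final, a contradiction.
\end{proof}

\subsection{Crossed tournaments}

We begin with two familiar formats, in which the mechanism is easy to see.

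\medskip
\noindent\textbf{The standard bracket for eight players.}
The first round is $1$--$2$, $3$--$4$, $5$--$6$, $7$--$8$, and the halves of the draw are $\{1,2,3,4\}$ and $\{5,6,7,8\}$. In each half the two first-round losers play each other, and the survivor meets the second-round loser of the \emph{other} half. The scores are a permutation of $(0,0,1,1,2,3,4,5)$. Let
\[
D=\{S_1\ge3,\ S_2\ge3,\ S_5\ge3,\ S_7\ge2\},\qquad G=\{S_8\ge1\}.
\]
On $D$, players $1,2,5$ take the first three places. The second-round winner among $5,\ldots,8$ is sure of one of these places, and so is player $5$. The winner of $7$--$8$ therefore drops, and is eliminated with score $1$ by the loser of $1$--$2$. This player is not $7$, so $S_8=1$. Thus good results for four players guarantee that a fifth does not finish last. The event $D$ amounts to prescribing nine fair matches, and $\PP(G)=3/4$, so $\Cov(\one_D,\one_G)=2^{-11}$.

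\medskip
\noindent\textbf{The final-eight system of Australian football.}
This is not a full double elimination, but it has a similar cross-over. Teams $1$--$4$, $2$--$3$, $5$--$8$ and $6$--$7$ meet in week one, and the losers of the last two matches are eliminated. In week two the loser of $1$--$4$ meets the winner of $5$--$8$, and the loser of $2$--$3$ meets the winner of $6$--$7$. In week three the two survivors meet the winners of $2$--$3$ and of $1$--$4$, respectively, for places in the final.

Let all matches be fair. Give scores $0,1,2$ for elimination in weeks one, two and three, and $3,4$ to the runner-up and the champion. The winner of $1$--$4$ or $2$--$3$ goes directly to week three, while the loser needs another win to get there. Hence $\bS$ is NSMD by Proposition \ref{pr:NSMD}. However, team $6$ can reach the final only by eliminating the winner of $1$--$4$. If team $1$ also reaches the final, that winner was team $4$. So \eqref{eq:force} holds with $D=\{S_1\ge3,\ S_6\ge3\}$ and $G=\{S_4\ge2\}$, and the covariance is $\frac1{64}\cdot\frac14$.

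\medskip
We now show that a single cross-over, in any round, is enough.

\begin{proposition}\label{pr:DE3}
If $q\ne p$, then $\bS$ is not NA. More precisely, \eqref{eq:force} holds with an event $D$ that depends on at most six scores. If $q$ differs from $p$ on $V_1$, then $G$ can be taken to depend on one score, with $\Cov(\one_D,\one_G)\ge2^{-16}$ whatever the number of players.
\end{proposition}

\begin{proof}
Let $k$ be the smallest index such that $q\ne p$ on $V_k$. Since $V_\ell$ has one element, $k\le\ell-2$. Put $s=2k-2$. For $u\in V_{k+1}$, the losers of $u^-$, $u^+$ and $q(u)^-$ score $s$, $s+1$ and $s+2$, and $S_{W_u}\ge s+3$ by \eqref{eq:bounds}.

For $x\in V_k$, let $N_x$ be the set of the $2^k$ players whose route in the upper bracket leads to $x$. By the choice of $k$, these players meet only one another until $W_x$ and $L_x$ are determined. Both $W_x$ and $L_x$ belong to $N_x$, and all other members of $N_x$ score less than $s$. Fix two first-round opponents $a_x,b_x\in N_x$. The matches within $N_x$ can produce $(W_x,L_x)=(a_x,b_x)$, and also $(b_x,a_x)$: one of the two wins every upper match and the other wins every lower match. For $t\ge s$ put
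\[
C(x,t)=\{S_{a_x}\ge t,\ S_{b_x}\ge t\}.
\]
On this increasing event, both $W_x$ and $L_x$ score at least $t$.

\emph{The events.} Choose $v\in V_k$ such that $u=p(v)$ and $u'=q(v)$ are different. Let $w$ be the other element of $p^{-1}(u)$, so that $u$ is played by $W_v$ and $W_w$. Set
\[
G=\{S_i\ge s+1\text{ for some }i\in N_v\setminus\{a_v\}\}.
\]

\emph{Case 1: $q(w)\ne u'$.} Choose $y\in q^{-1}(u)$, taking $y=w$ if $q(w)=u$, and set
\[
D=\{S_{a_v}\ge s+2\}\cap C(y,s+2)\cap C(w,s+2).
\]

\emph{Case 2: $q(w)=u'$.} Let $u''\ne u'$ satisfy $q(u'')=q(u')$. Choose $y\in q^{-1}(u)$. If $u''=u$, put $z=y$. Otherwise choose $z\in q^{-1}(u'')$ with $p(z)\ne p(y)$, which is possible because both elements of $q^{-1}(u'')$ differ from $y$ and $p$ is two-to-one. Since $q(v)=q(w)=u'$, neither $y$ nor $z$ is in $\{v,w\}$. Set
\[
D=\{S_{a_v}\ge s+2\}\cap C(y,s+2)\cap C(z,s+3)\cap\{S_{a_w}\ge s+3\}.
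\]

In both cases $D$ involves $a_v$ and at most five players outside $N_v$. So $D$ and $G$ are increasing events of disjoint sets of players.

\emph{Proof that $D\subseteq G$.} Suppose that $D$ occurs. We first show that $W_w$ scores at least $s+2$. In Case 1 this follows from $C(w,s+2)$. In Case 2, $L_z$ scores at least $s+3$. Hence $L_z=L_{u''}$, and this player wins the match $q(u'')^-$ against $L_{u'}$, who scores $s+2$. Since $q(w)=u'$, the player $L_w$ either is $L_{u'}$ or is eliminated earlier, and so scores at most $s+2$. The player $a_w$ scores at least $s+3$, and must therefore be $W_w$.

In both cases $L_y$ scores at least $s+2$, and so wins $u^-$ and $u^+$. The loser of $u$ thus scores exactly $s+1$. This player cannot be $W_w$, and so is $W_v$. As $S_{a_v}\ge s+2$, we have $W_v\in N_v\setminus\{a_v\}$, and $G$ occurs.

\emph{Proof that $\PP(D)>0$.} In Case 1 let $R=\{w,y\}$ and $Q=\{v,w,y\}$. In Case 2 let $R=\{w,y,z\}$ and $Q=\{v,y,z\}$. Repeated elements are counted once. By our choices, $p$ is injective on $R$ and $q$ is injective on $Q$. The following requirements are therefore compatible.
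\begin{itemize}
\item $(W_v,L_v)=(b_v,a_v)$, and $(W_x,L_x)=(a_x,b_x)$ for each $x\in R$.
\item For each $x\in R$, the player $W_x$ wins $p(x)$.
\item For each $x\in Q$, the player $L_x$ wins $q(x)^-$ and $q(x)^+$.
\item In Case 2, the player $L_z$ also wins $q(u'')^-$.
\end{itemize}
They concern only fair matches, and together they imply $D$.

\emph{Proof that $\PP(G)<1$.} The event $G$ fails if $W_v=a_v$ and $L_v$ loses the next match, which has positive probability.

This proves \eqref{eq:force}. If $k=1$, the requirements above prescribe at most $4+3+6+1=14$ matches, so $\PP(D)\ge2^{-14}$. Also $G=\{S_{b_v}\ge1\}$ has probability $3/4$, and the bound on the covariance follows.
\end{proof}

\end{document}
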